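# Random-Permutation Scans for the Gibbs Sampler: Tight Entropy Contraction and Application to Mixing Times

Claude

*Autonomous unpublished manuscript*

## Abstract

On a smooth, strongly log-concave target with condition number $\kappa$, the Gibbs sampler halves the relative entropy in $O(\kappa)$ sweeps, provided that its $N$ blocks are drawn independently. We determine what happens when each sweep instead visits the blocks in a fresh random order. The worst-case fraction of the relative entropy removed by such a sweep is, up to universal constants,
$$\frac{1}{\kappa\cdot\min\{\kappa^{1/4},N^{1/3}\}}.$$
In particular, $O(\kappa^{5/4})$ sweeps halve the relative entropy in any dimension. If the individual conditional distributions are well conditioned, $O(\kappa)$ sweeps suffice. In general, the loss also shows in the mixing time: there are targets of dimension $\mathrm{poly}(\kappa)$ on which independent draws mix in $O(\kappa\log\kappa)$ sweeps, while random permutations need $\Omega(\kappa^{5/4})$ from the same start.

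## 1 Introduction

A basic task in probabilistic machine learning is to sample from a density
$$\pi(x)\propto e^{-V(x)},\qquad x=(x_1,\ldots,x_N)\in\mathbb R^d,$$
where each block $x_i$ is a scalar or a vector. We consider the standard case where $V$ is $\mu$-strongly convex and $L$-smooth, and write $\kappa=L/\mu$. The Gibbs sampler repeatedly picks a block and redraws it from its conditional distribution given the others. We call $N$ consecutive updates a *sweep*.

The *random scan* picks the blocks uniformly and independently, so a sweep misses a constant fraction of them. The *permutation scan* visits every block once per sweep, in a uniformly random order. It is a classical way of making a full sweep reversible [15]. However, it is harder to analyze: the current distribution depends on which blocks were already visited, and these are exactly the blocks that cannot be picked next. We ask how quickly the permutation scan converges, and whether it keeps up with the random scan.

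### 1.1 What Is Already Known?

For Gaussian targets, convergence rates reduce to matrix computations [2, 15]. For general strongly log-concave targets, the closest work is by Ascolani, Lavenant and Zanella [3]. They proved that a random-scan update contracts the relative entropy by a factor $1-1/(\kappa N)$, and that $\kappa$ can even be replaced by a smaller, blockwise condition number. Power [14] extended this to non-uniform probabilities. Both proofs average over all blocks at every step, which a permutation scan does not allow.

Other results concern scans in a fixed order. Goyal, Deligiannidis and Kantas [7] bound the conductance under isoperimetric assumptions. Blanca and Rafid [5] obtain optimal mixing for systems with weak, local interactions. Comparisons that hold for arbitrary targets lose polynomial factors in $N$ [6, 10], and on discrete spaces polynomial gaps between scans do occur [8]. The corresponding question for coordinate descent has its own literature (e.g. [9, 11, 19]), which concerns points rather than distributions.

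To our knowledge, for permutation scans on log-concave targets, neither a dimension-free entropy contraction nor a separation from the random scan was known.

### 1.2 Our Results

- A permutation sweep removes at least a $c/(\kappa\min\{\kappa^{1/4},N^{1/3}\})$ fraction of the relative entropy. This holds for every initial distribution and all block dimensions.
- The factor $\kappa^{1/4}$ can be replaced by $\chi^{1/4}$, where $\chi\le\kappa$ measures the conditioning of a single block given the others. For bounded $\chi$, we recover the $O(\kappa)$ sweeps of the random scan.
- The first bound is tight up to a universal constant, for all $\kappa$ and $N$ above a universal threshold.
- When $N\ge\kappa^{5/4}$, the slowdown persists for $\Omega(\kappa^{5/4})$ sweeps. This gives a polynomial separation between the mixing times of the two scans.

Section 2 fixes the notation. Sections 3 and 4 present the upper and lower bounds, Section 5 contains the proofs, and Section 6 lists open questions. A routine approximation argument is left to the appendix.

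## 2 Preliminaries and Notation

We use $c,C$ for positive universal constants, and $\lesssim$ for inequalities up to such a constant. Let $\mu_c\ge\mu$ be such that $V$ is $\mu_c$-strongly convex in each block when the others are fixed, and put $\chi=L/\mu_c\in[1,\kappa]$. In the upper bound we rescale space so that $L=1$.

Write $H(\rho)=\mathrm{KL}(\rho\|\pi)$, and $H(X)$ for $H$ of the law of $X$. Up to an additive constant, $H(X)=\mathbb E V(X)-\mathrm{Ent}(X)$, where $\mathrm{Ent}$ is differential entropy. If $H(X)$ is finite, so are the second moment and the entropy of $X$.

For $B\subseteq[N]$, the kernel $P_B$ redraws $x_B$ from $\pi(\cdot\mid x_{B^c})$. Define
$$H_B(\rho)=\mathbb E_\rho\,\mathrm{KL}\big(\rho(\cdot\mid x_{B^c})\,\|\,\pi(\cdot\mid x_{B^c})\big).$$
For $B=\{i\}$ we write $P_i$ and $H_i$. By the chain rule, if $\rho'$ and $\rho$ have the same marginal outside $B$, then
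$$H(\rho')\ \ge\ H(\rho P_B)\ =\ H(\rho)-H_B(\rho).\tag{1}$$

Let $\sigma$ be a uniformly random permutation of $[N]$, so that one sweep has kernel $P=\mathbb E[P_{\sigma(1)}\cdots P_{\sigma(N)}]$. Given an initial law $\nu$, define
$$S_t=\{\sigma(1),\ldots,\sigma(t)\},\qquad \nu_t=\nu P_{\sigma(1)}\cdots P_{\sigma(t)},$$
$$\delta_t=H(\nu_{t-1})-H(\nu_t)=H_{\sigma(t)}(\nu_{t-1}),\qquad \bar\delta_t=\mathbb E\,\delta_t .$$
We use $\mathbb E_X$ for expectations with $\sigma$ held fixed. Given the first $t$ entries of $\sigma$, every later entry is uniform outside $S_t$. Hence
$$\mathbb E\,H_{\sigma(u)}(\nu_t)=\bar\delta_{t+1}\qquad\text{for all }u>t.\tag{2}$$

We need three standard facts. In all of them, the laws have densities and finite second moments.

**(F1) Talagrand's inequality** [13]. If $\gamma\propto e^{-U}$ with $U$ being $m$-strongly convex, then $W_2^2(\rho,\gamma)\le (2/m)\,\mathrm{KL}(\rho\|\gamma)$.

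**(F2) The HWI inequality** [18, Cor. 20.13]. If $\gamma\propto e^{-U}$ with $U$ smooth and convex, and $\rho=f\gamma$ with $f$ positive and locally Lipschitz, then
$$\mathrm{KL}(\rho\|\gamma)\le \mathrm{KL}(\rho'\|\gamma)+W_2(\rho,\rho')\,\|\nabla\log f\|_{L^2(\rho)}.$$

**(F3) Brenier maps** [12, Thm. 4.4], [1, Lemma 5.5.3]. The $W_2$-optimal map between two laws is the gradient of a convex function whose Alexandrov Hessian $J$ is almost surely positive definite. Any map of this form changes the entropy by $\mathbb E\log\det J$. We apply this to conditional laws, where the maps can be chosen measurably [18, Cor. 5.22].

## 3 Entropy Contraction for Permutation Scans

**Theorem 1.** *Let $r=\min\{\chi^{1/4},N^{1/3}\}$ and $n=\lceil N/r\rceil$. For every $\nu$ with $H(\nu)<\infty$,*
$$H(\nu P)\ \le\ \mathbb E\,H(\nu_n)\ \le\ \Big(1-\frac{c}{\kappa r}\Big)H(\nu),$$
*where $c>0$ is a universal constant.*

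**Remark 1 (Partial sweeps).** The guarantee is reached after $n$ updates, and it is of the same order as the $(1-1/(\kappa N))^n$ guarantee for $n$ independent updates. The loss comes from the rest of the sweep, which can be nearly useless.

As in Shamir's analysis of stochastic gradient methods without replacement [16], we compare the next update with an average over all indices, and bound the error due to those already visited. Here, the danger is that all remaining ways of lowering $H$ involve visited blocks. The following notion lets us rule this out.

**Definition 1.** Given $A\ge0$ and weights $w_i\ge0$, a law $\rho$ is *$(A,w)$-stable on $B$* if, for every pair $(X,X')$ with $X\sim\rho$ and $X'=X$ outside $B$,
$$H(X')\ \ge\ H(\rho)-A-\frac12\sum_{i\in B}w_i\,\mathbb E\|X_i'-X_i\|^2 .$$

By (1), every $\rho$ is $(H_B(\rho),0)$-stable on $B$. Stability is preserved when $B$ shrinks, or when $A$ or the weights grow. The key lemma shows that it can also be merged across sets.

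**Lemma 1.** *Let $H(\rho)<\infty$, and suppose that $\rho$ is $(A_k,w)$-stable on $B_k$ for disjoint sets $B_1,B_2,\ldots$. Then for any $\eta_k\in(0,1]$, it is $(\sum_kA_k/\eta_k,\ \hat w)$-stable on their union, where $\hat w_i=\eta_k(w_i+1)$ for $i\in B_k$.*

The proof follows a transport map one set at a time, which is the mechanism of [3]. We use a weighted optimal map in place of their triangular one, so that its cost can be compared with that of any other coupling.

Two effects then combine to give the exponent. After $t$ updates, the visited blocks carry about a $t/N$ share of the squared distance to $\pi$. Moreover, if $D$ is the expected decrease in $H$ so far, all but the earliest of them are stable with $A\approx\sqrt\chi D$. This leads to
$$H(\nu)\lesssim \kappa D\Big(\frac Nt+\frac tN\sqrt\chi\Big),$$
which is minimized at $t=N/\chi^{1/4}$. A different stability bound, with $A\approx tD$, gives the factor $N^{1/3}$.

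### 3.1 Application to Mixing Times

Let $x^*$ minimize $V$. The start $\nu=\mathcal N(x^*,I/L)$ has $H(\nu)\le\frac d2\log\kappa$, so Theorem 1 and Pinsker's inequality give the following.

**Corollary 1.** *From this start, the permutation scan is within total variation $\epsilon\in(0,1)$ of $\pi$ after*
$$O\Big(\kappa\min\{\chi^{1/4},N^{1/3}\}\,\log\frac{2+d\log\kappa}{\epsilon}\Big)\quad\text{sweeps.}$$

For example, take $V(x)=\sum_{i\sim j}\psi(x_i-x_j)+\frac m2\|x\|^2$ on a regular graph, with $1\le\psi''\le K$. Then $\kappa$ diverges as $m\to0$, but $\chi\le 2K$. For fixed $K$, the bound is of the same order as that of the random scan.

## 4 A Matching Lower Bound

**Theorem 2.** *There is a universal constant $C$ for which the following holds. Let $\kappa,N\ge C$ and $\Gamma=\kappa\min\{\kappa^{1/4},N^{1/3}\}$. There are a target with $N$ blocks, condition number at most $\kappa$ and dimension at most $(\kappa N)^C$, and a Gaussian $\nu$ with $H(\nu)\le(\kappa N)^C$, such that for all $m\ge1$,*
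$$\min\Big\{\frac{H(\nu P^m)}{H(\nu)},\ \|\nu P^m-\pi\|_{\mathrm{TV}}\Big\}\ \ge\ 1-\frac{Cm}{\Gamma}-\frac{2(m-1)}N .$$

Taking $m=1$ shows that Theorem 1, with $\chi=\kappa$, is tight. Taking $N=\lceil\kappa^{5/4}\rceil$ and applying [3] to the same instance separates the two scans.

**Corollary 2.** *For every large $\kappa$, there are a target and a start from which the random scan reaches total variation $1/4$ in $O(\kappa\log\kappa)$ sweeps, whereas the permutation scan needs $\Omega(\kappa^{5/4})$ sweeps.*

We work at low temperature, where a Gibbs update is close to exact minimization over a block. Each update travels far along a nearly flat direction, and this records the visit at little cost. Early in a sweep, the potential uses these records to shift most of its gradient onto visited blocks. The remaining updates then make little progress. Near the end of the sweep the gradient spreads out again, and the process repeats.

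**Remark 2 (Scope).** The construction uses vector-valued blocks. It gives the one-sweep contraction for all large $\kappa,N$, but shows that the slowdown lasts for $\Omega(\Gamma)$ sweeps only when $N\gtrsim\kappa^{5/4}$.

## 5 Proofs

In Sections 5.1–5.3, $L=1$ and $D=\sum_{t\le n}\bar\delta_t$. By Appendix A, we may assume that $V$ is smooth, and that $d\nu/d\pi$ is continuously differentiable, has a bounded gradient, and is bounded away from $0$ and $\infty$.

### 5.1 Results on Transport Maps

Call a vector field $v$ supported on $B$ a *monotone move* if, for fixed $x_{B^c}$, the map $x_B\mapsto x_B+v(x)$ has the form in (F3), possibly after a fixed rescaling of the blocks. Its *gain* at $X$ is
$$a=\mathbb E\big[\log\det J(X)-\langle\nabla V(X),v(X)\rangle\big].$$

**Lemma 2.** *For a monotone move and any $\eta\in(0,1]$,*
$$H(X)-H(X+\eta v(X))\ \ge\ \eta a-\frac{\eta^2}2\,\mathbb E\|v(X)\|^2 .$$

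*Proof.* By (F3) and concavity, the entropy increases by $\mathbb E\log\det((1-\eta)I+\eta J)\ge\eta\,\mathbb E\log\det J$. By smoothness, $V$ increases by at most $\eta\langle\nabla V,v\rangle+\eta^2\|v\|^2/2$. ∎

*Proof of Lemma 1.* Let $X'=X$ outside $B=\bigcup_kB_k$, and assume without loss of generality that $H(X')<\infty$. Condition on the blocks outside $B$, rescale block $i$ by $\sqrt{\hat w_i}$, and take the Brenier map from the law of $X_B$ to that of $X'_B$. In the original coordinates, this gives a field $v$ such that $X+v(X)$ has the law of $X'$, and
$$\sum_{i\in B}\hat w_i\,\mathbb E\|v_i\|^2\le\sum_{i\in B}\hat w_i\,\mathbb E\|X_i'-X_i\|^2.\tag{3}$$

A convex function stays convex when some of its arguments are fixed. So each part $v_{B_k}$ is a monotone move, whose Hessian is the corresponding diagonal block $J_k$ of the full Hessian $J$. Fischer's inequality gives $\log\det J\le\sum_k\log\det J_k$. Each $\log\det J_k$ is integrable: its positive part is integrable because $X+v_{B_k}$ has a finite second moment, and Fischer's inequality then controls the negative parts.

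Let $a_k$ be the gain of $v_{B_k}$. Convexity of $V$ now yields $H(\rho)-H(X')\le\sum_ka_k$. By Lemma 2 and stability on $B_k$,
$$a_k\le\frac{H(\rho)-H(X+\eta_kv_{B_k})}{\eta_k}+\frac{\eta_k}2\mathbb E\|v_{B_k}\|^2\le\frac{A_k}{\eta_k}+\frac12\sum_{i\in B_k}\hat w_i\,\mathbb E\|v_i\|^2 .$$
Sum over $k$ and apply (3). ∎

Next, we couple the laws $\nu_t$. Draw $X_0\sim\nu$ independently of $\sigma$. Let $X_t=X_{t-1}+\Delta_t$ be obtained from the Brenier map that takes the conditional law of block $\sigma(t)$ under $\nu_{t-1}$ to its conditional law under $\pi$. Given $\sigma$, we have $X_t\sim\nu_t$. Moreover, $X_t$ depends only on $X_0$ and $\sigma(1),\ldots,\sigma(t)$.

Write $\mathrm{Br}(y,x)=V(y)-V(x)-\langle\nabla V(x),y-x\rangle$.

**Lemma 3.** *We have $\mathbb E_X\|\Delta_t\|^2\le2\chi\delta_t$ and $\mathbb E_X\mathrm{Br}(X_t,X_{t-1})\le2\sqrt\chi\,\delta_t$.*

*Proof.* The first bound is (F1), applied conditionally. The gain of $\Delta_t$ is $a=\delta_t+\mathbb E_X\mathrm{Br}(X_t,X_{t-1})$. By (1) and Lemma 2, $a\le\delta_t/\eta+\eta\chi\delta_t$. Take $\eta=\chi^{-1/2}$. ∎

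The following proposition reduces Theorem 1 to stability on the visited blocks.

**Proposition 1.** *Fix $0\le t<n$, a partition of the positions $1,\ldots,t$ into groups $G_k$, weights $w_1,\ldots,w_t\ge0$, and numbers $\eta_k\in(0,1]$. Suppose that for every $\sigma$, the law $\nu_t$ is $(A_k,w)$-stable on $\sigma(G_k)$, where block $\sigma(u)$ has weight $w_u$ and $A_k$ may depend on $\sigma$. Put $\hat w_u=\eta_k(w_u+1)$ for $u\in G_k$. If $\sum_u\hat w_u\le N/(8\kappa)$, then*
$$\frac{H(\nu)}2\le\big(1+2\chi\max_u\hat w_u\big)D+4\kappa N\bar\delta_{t+1}+\sum_k\frac{\mathbb EA_k}{\eta_k},$$
*where an empty maximum is zero.*

*Proof.* By (F1), we can couple $X_0$ with $Z\sim\pi$, independently of $\sigma$, so that $\mathbb E\|Z-X_0\|^2\le2\kappa H(\nu)$.

Apply Lemma 1 to the sets $\sigma(G_k)$ together with all unvisited single blocks, using $\eta=1/(4\kappa)$ for the latter. Test the resulting stability on the pair $(X_t,Z)$. Since $H(Z)=0$ and $X_t=X_0$ outside $S_t$,
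$$\begin{aligned}H(\nu_t)\le{}&4\kappa\sum_{i\notin S_t}H_i(\nu_t)+\sum_k\frac{A_k}{\eta_k}+\frac{\mathbb E_X\|Z-X_0\|^2}{8\kappa}\\&+\sum_{u\le t}\hat w_u\Big(\mathbb E_X\|(Z-X_0)_{\sigma(u)}\|^2+\mathbb E_X\|\Delta_u\|^2\Big).\end{aligned}$$

Now average over $\sigma$. The left side is at least $H(\nu)-D$. By (2), the first term is at most $4\kappa N\bar\delta_{t+1}$. The third term is at most $H(\nu)/4$. Since $\sigma(u)$ is uniform and independent of $(X_0,Z)$, we have $\mathbb E\|(Z-X_0)_{\sigma(u)}\|^2\le2\kappa H(\nu)/N$. With Lemma 3, this bounds the last sum by $H(\nu)/4+2\chi D\max_u\hat w_u$. ∎

### 5.2 Three Stability Bounds

The first bound handles a short initial segment of the permutation.

**Lemma 4.** *If $s\le\min\{n,N/(4\sqrt\chi)\}$, then $\mathbb E\,H_{S_s}(\nu_s)\le8\kappa D$.*

*Proof.* Let $e_t=\nabla_{\sigma(t)}V(X_{t-1})-\nabla_{\sigma(t)}V(X_0)$ and $R=\sum_{t\le s}\mathbb E\|e_t\|^2$. We first show that $R\le6D$. We have the identity
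$$\mathrm{Br}(X_t,X_0)=\mathrm{Br}(X_{t-1},X_0)+\mathrm{Br}(X_t,X_{t-1})+\langle e_t,\Delta_t\rangle .$$
With Lemma 3 and Cauchy–Schwarz, it gives $\mathbb E\,\mathrm{Br}(X_t,X_0)\le2\sqrt\chi D+\sqrt{2\chi DR}$ for all $t\le s$.

Given $X_0$ and the earlier indices, $\sigma(t)$ is uniform on at least $N/2$ blocks. Also, $\|\nabla V(y)-\nabla V(x)\|^2\le2\,\mathrm{Br}(y,x)$ for a convex $1$-smooth $V$. Thus $\mathbb E\|e_t\|^2\le\frac4N\mathbb E\,\mathrm{Br}(X_{t-1},X_0)$. Summing gives
$$R\le2D+\sqrt{2DR}\le3D+R/2,$$
as claimed.

Now fix $\sigma$. Transport $\nu$ to $\nu P_{S_s}$ by a triangular (Knothe–Rosenblatt) map $x\mapsto x+v(x)$. It fixes the blocks outside $S_s$, and treats $\sigma(s),\sigma(s-1),\ldots,\sigma(1)$ in this order by conditional Brenier maps. Let $v_t$ be its component in block $\sigma(t)$, and let $a_t$ be the gain of $v_t$ at $X_0$. The chain rule for entropy and strong convexity give
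$$\sum_{t\le s}a_t\ \ge\ H_{S_s}(\nu)+\frac1{2\kappa}\mathbb E_X\|v\|^2.\tag{4}$$

The move $v_t$ depends only on the blocks $\sigma(t),\ldots,\sigma(N)$, where $X_{t-1}$ and $X_0$ agree. Its gain at $X_{t-1}$ is therefore $a_t-\mathbb E_X\langle e_t,v_t\rangle$. By (1), Lemma 2 and Young's inequality,
$$\delta_t\ \ge\ \eta a_t-\tfrac12\mathbb E_X\|e_t\|^2-\eta^2\,\mathbb E_X\|v_t\|^2 .$$
Take $\eta=1/(2\kappa)$, sum over $t$ and use (4). We get $\mathbb EH_{S_s}(\nu)\le2\kappa(D+R/2)\le8\kappa D$.

Finally, $H_{S_s}(\nu_s)\le H_{S_s}(\nu)$, because the two laws agree outside $S_s$ and $H(\nu_s)\le H(\nu)$. ∎

The second bound carries stability forward in time.

**Lemma 5.** *Let $s<t$ and $I=S_t\setminus S_s$. Suppose that $\nu_s$ is $(A,w)$-stable on a possibly empty set $B\subseteq S_s$. Then $\nu_t$ is stable on $B\cup I$, with weights $w_i+1$ on $B$, weights $2$ on $I$, and constant*
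$$A+\sqrt\chi\sum_{i\in I}H_i(\nu_s)+2\sqrt\chi\sum_{u=s+1}^t\delta_u .$$

*Proof.* Apply Lemma 1 to $\nu_s$, with $\eta=1$ for $B$ and $\eta=\chi^{-1/2}$ for each block of $I$. This gives stability of $\nu_s$ on $B\cup I$, with constant $A+\sqrt\chi\sum_{i\in I}H_i(\nu_s)$, weights $w_i+1$ on $B$, and weights $\chi^{-1/2}$ on $I$.

Given a pair $(X_t,X')$ agreeing outside $B\cup I$, glue it to $(X_s,X_t)$ and test this stability on $(X_s,X')$. On $B$ we have $X_s=X_t$. On $I$, Lemma 3 gives
$$\mathbb E_X\|(X'-X_s)_I\|^2\le2\,\mathbb E_X\|(X'-X_t)_I\|^2+4\chi\sum_{u=s+1}^t\delta_u .$$
The claim follows since $H(\nu_s)\ge H(\nu_t)$ and $\chi\ge1$. ∎

The third bound does not involve $\chi$.

**Lemma 6.** *The law $\nu_t$ is $(t\sum_{u\le t}\delta_u,\ 1)$-stable on $S_t$.*

*Proof.* Let $f_t=d\nu_t/d\pi$ and $b_t=\|\nabla_{S_t}\log f_t\|_{L^2(\nu_t)}$, with $b_0=0$. Put $j=\sigma(t)$ and $S=S_{t-1}$. Since $f_t=\mathbb E_\pi[f_{t-1}\mid x_{-j}]$, we have $\nabla_jf_t=0$ and
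$$\nabla_S\log f_t=\mathbb E_{\nu_{t-1}}[\nabla_S\log f_{t-1}\mid x_{-j}]-\Big(\mathbb E_{\nu_{t-1}}[\nabla_SV\mid x_{-j}]-\mathbb E_\pi[\nabla_SV\mid x_{-j}]\Big).\tag{5}$$

Let $\bar V=-\log\int e^{-V}dx_j$. It is convex by Prékopa's theorem, and $\nabla_S\bar V=\mathbb E_\pi[\nabla_SV\mid x_{-j}]$. For $z$ supported on $S$, smoothness gives
$$\langle z,\nabla V(x)\rangle-V(x)\le-V(x-z)+\|z\|^2/2.$$
Exponentiating and integrating over $x_j$,
$$\log\mathbb E_\pi[e^{\langle z,\nabla V\rangle}\mid x_{-j}]\le\bar V(x_{-j})-\bar V(x_{-j}-z)+\frac{\|z\|^2}2\le\langle z,\nabla\bar V\rangle+\frac{\|z\|^2}2 .$$
By the Donsker–Varadhan formula, the last bracket in (5) has squared norm at most twice the conditional relative entropy of block $j$.

Hence $b_t\le b_{t-1}+\sqrt{2\delta_t}$, and so $b_t^2\le2t\sum_{u\le t}\delta_u$. Applying (F2) conditionally on the blocks outside $S_t$, followed by Young's inequality, gives $(b_t^2/2,1)$-stability. ∎

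### 5.3 Proof of Theorem 1

The first inequality follows from convexity of $H$ and from (1). For the second, we must show that $H(\nu)\lesssim\kappa rD$. If $N<4r$, this is Proposition 1 with $t=0$. So assume $N\ge4r$.

**The case $r=N^{1/3}$.** Choose $t<n$ with $\bar\delta_{t+1}\le D/n$. Use a single group, with the stability of Lemma 6 and $\eta=N/(16\kappa n)\le1$. Then $\sum_u\hat w_u\le2\eta n=N/(8\kappa)$. Since $n\le2N^{2/3}$,
$$\frac{\mathbb EA}\eta\le\frac{16\kappa n^2D}N\le64\kappa rD .$$
Proposition 1 gives $H(\nu)/2\le(1+4\chi+68\kappa r)D$.

**The case $r=\chi^{1/4}$.** Choose $M\ge0$ with $2^{M+1}\le N/(2r)<2^{M+2}$. For $0\le j\le M$, let $t_j+1$ minimize $\bar\delta_u$ over $2^j\le u<2^{j+1}$. These times are deterministic, $t_0=0$, and
$$\sum_{j\le M}2^j\bar\delta_{t_j+1}\le D,\qquad t_{j+1}-t_j\le2^{j+2}.\tag{6}$$
By (2) and (6), applying Lemma 5 over any run of consecutive intervals $(t_j,t_{j+1}]$ adds at most $6\sqrt\chi D$ to the expected stability constant.

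Let $\ell$ be the least positive integer with $(\ell+1)2^{-\ell}\le1/(8\kappa)$, so that $\ell\lesssim\log(2\kappa)$. Put $j_0=\max\{0,M-\ell\}$ and $s=t_{j_0}$. Then $(\ell+1)s\le N/(16\kappa)$. We apply Proposition 1 at $t=t_M$, with two groups.

*The positions up to $s$.* Start from the $(H_{S_s}(\nu_s),0)$-stability of $\nu_s$ on $S_s$. Apply Lemma 5 at most $\ell$ times to reach $t_M$, and restrict back to $S_s$. The weights are at most $\ell$, and Lemma 4 gives
$$\mathbb EA_1\le8\kappa D+6\sqrt\chi D\le14\kappa D.$$
With $\eta_1=1$, this group contributes at most $N/(16\kappa)$ to $\sum_u\hat w_u$.

*The positions in $(s,t_M]$.* Apply Lemma 5 over the same intervals, starting from the empty set. Then $\mathbb EA_2\le6\sqrt\chi D$, and the positions in $(t_j,t_{j+1}]$ have weight $M-j+1$. Thus
$$\sum_{u}(w_u+1)\le\sum_{j<M}2^{j+2}(M-j+2)\le2^{M+4}\le\frac{4N}r .$$
With $\eta_2=r/(64\kappa)$, this group also contributes at most $N/(16\kappa)$.

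By (6), $N\bar\delta_{t_M+1}\le8rD$. Since $\sqrt\chi=r^2$, Proposition 1 gives
$$H(\nu)/2\le\big(1+2\chi(\ell+2)+32\kappa r+14\kappa+384\kappa r\big)D .$$
Finally, $\chi(\ell+2)\lesssim r\kappa^{3/4}\log(2\kappa)\lesssim\kappa r$. ∎

### 5.4 Proof of Theorem 2

We prescribe values and gradients along a tree of trajectories, and then extend them to a function. This way of building worst-case instances is familiar from performance estimation [17]. We use the following extension theorem.

**(F4)** [4] *Suppose a family of triples $(x_a,f_a,g_a)$ in a Euclidean space satisfies*
$$f_a-f_b-\langle g_b,x_a-x_b\rangle\ge\frac{\|g_a-g_b\|^2}{2\Lambda}\quad\text{for all }a,b.$$
*Then some convex $\Lambda$-smooth function has value $f_a$ and gradient $g_a$ at every $x_a$.*

In this subsection, $r$ is a positive multiple of $48$, and $N=rk$ for an integer $k\ge r^2$. Also, $1/\varepsilon\ge r^4$ is an integer, and $T=rN/\varepsilon$.

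#### The tree

A *node* is a sequence of at most $T$ indices that is a prefix of a concatenation of permutations of $[N]$, and has no index twice in a row. Its entries are called *visits*. Let $\tau_b$ be the length of node $b$, and let $c_i(b)$ be its number of visits to block $i$.

Let $R_1=\{1,\ldots,N/2\}$, and let $R_{s+1}$ be the set of blocks in the first half of sweep $s$. The first $2k$ visits to $R_s$ during sweep $s$ are *heavy*, and all other visits are *light*. Heavy visits occur at positions at most $N/2+2k\le5N/8$.

Suppose $b$ ends at position $t$ of sweep $s$. Let $K$ be the set of blocks visited heavily so far in this sweep. Let $K^\circ$ be $K$ without its latest element, and let $K_1$ consist of its first $k$ elements. Put
$$\alpha=\frac{(|K|-k)_+}k,\qquad\beta=\Big(\frac{4t}N-3\Big)_+,\qquad\lambda=1-\frac{\tau_b}{2T}.$$
Note that $\beta>0$ implies $\alpha=1$. With $U(\cdot)$ denoting the uniform probability vector on a set, define vectors in $\mathbb R^N$ by
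$$p=\lambda N\big[(1-\alpha)U(R_s\setminus K)+\alpha(1-\beta)U(K_1)+\beta U(R_{s+1})\big],$$
$$q=(1-\alpha)\mathbf 1_{R_s\setminus K}+\beta\mathbf 1_{R_{s+1}},\qquad q'=(1-\beta)\mathbf 1_{K^\circ}.$$
Each set is determined by $b$ whenever its coefficient is nonzero. Reading the end of a sweep as position $0$ of the next one gives the same vectors. Also,
$$\textstyle\sum_ip_i=\lambda N\ge N/2,\qquad 0\le p_i\le r,\qquad\|p\|^2\le rN.$$
Finally, let $l_i=0$ for the block visited last, and $l_i=r^{-1/2}$ for all other blocks.

#### Points, values and gradients

Each block is a copy of a Euclidean space with an orthonormal basis consisting of a vector $y$, vectors $u_1,\ldots,u_{T/N+1}$, and a vector $v_a$ for each nonempty node $a$.

The empty node has the point $0$. A visit to block $i$ in sweep $s$, which produces the node $a$, adds to that block the vector
$$-y/r+\zeta(u_s+v_a),\qquad \zeta=\begin{cases}r^2&\text{for a heavy visit},\\ r^{3/2}&\text{for a light visit}.\end{cases}$$
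This defines the points $x_b$.

Let $\omega_b$ be the total number of heavy visits in $b$, minus $2\tau_b/r$. It vanishes at the end of each sweep, and $|\omega_b|\le2k$. Set
$$f_b=-\frac1r\Big(\tau_b-\frac{\tau_b^2}{4T}\Big)+\frac{\varepsilon r^3\tau_b}8-\frac{\omega_b}{16}.$$
Since $\varepsilon r^3\le1/r$, every visit lowers this value by at least $1/(4r)$, and a heavy visit lowers it by at least $1/16$.

Let $m_i=y+\varepsilon r^{3/2}\sum_av_a$, where the sum is over the visits to $i$ in $b$. There are at most $r/\varepsilon$ of them, so $\|m_i\|^2\le2$. Let $v_{(i)}$ be the vector $v_a$ of the latest such visit, or $0$ if there is none. Block $i$ of the gradient is
$$g_{b,i}=p_im_i-(l_i+q_i)\,u_{c_i(b)+1}+(l_i+q_i')\,v_{(i)}.$$
All four coefficients vanish for the block visited last, so
$$g_{b,i}=0\quad\text{if }b\text{ ends with }i.\tag{7}$$

**Lemma 7.** *We have $\|g_b\|^2\lesssim rN$. If $b$ extends $o$ by $n\le N$ visits, of which $h$ are heavy, then*
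$$\|g_b-g_o\|^2\lesssim rn+r^2h^2/k.$$
*For $n=1$, the bound improves to $O(1/r)$ for a light visit and to $O(1)$ for a heavy one.*

*Proof.* The first claim follows from $\|p\|^2\le rN$. For the others, we may split the path at the end of a sweep, and so assume that it lies in one sweep. There are four sources of change.

1. The scalars $\alpha,\beta,\lambda$ change by $O(h/k+n/N)$, and they multiply vectors of squared norm $O(rN)$. This contributes $O(r^2h^2/k+rn^2/N)$.
2. The sets $R_s\setminus K$ and $K^\circ$ change by at most $h$ elements. Since $|R_s\setminus K|\ge3N/8$, this contributes $O(h)$.
3. The terms involving $l_i$ change in at most $n+1$ blocks. This contributes $O(n/r)$.
4. In the other terms, the directions $m_i,u_{c_i+1},v_{(i)}$ change only in visited blocks. Multiplied by their coefficients at $b$, these changes are $O(1)$ per block, because $p_i\varepsilon r^{3/2}\le1$. This contributes $O(n)$. For $n=1$ it contributes nothing, since those coefficients vanish.

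The claims follow using $r^2\le k$ and $r/N\le1/r$. ∎

**Proposition 2.** *For all distinct nodes $a,b$,*
$$Q:=f_a-f_b+\langle g_b,x_b-x_a\rangle\ \ge\ c\Big(\|g_a-g_b\|^2+\varepsilon\|x_a-x_b\|^2+\frac1r\Big).$$

*Proof.* Suppose first that $a$ is the parent of $b$. Then $Q=f_a-f_b$ by (7). For a light visit, $Q\ge1/(4r)$, and all terms on the right are $O(1/r)$. For a heavy visit, $Q\ge1/16$, and they are all $O(1)$.

Otherwise, let $o$ be the longest common prefix of $a$ and $b$. Let $n_a,n_b$ be their numbers of visits after $o$, of which $h_a,h_b$ are heavy. Put $n=n_a+n_b$ and $\bar n=\min\{n,N\}$. We split $Q$ into five parts, with all coefficients evaluated at $b$.

*(i) The first term of $f$, and the direction $y$.* Since $\sum_ip_i=\lambda N$, these contribute exactly
$$\frac{\varepsilon(\tau_a-\tau_b)^2}{4r^2N}+\frac1r\sum_ip_i\Big(c_i(a)-c_i(b)-\frac{\tau_a-\tau_b}N\Big).$$
The second term is at least $-2N/r$, because $|c_i-\tau/N|\le1$ at every node. It is also at least $-n_b-n_a/r$, because $p_i\le r$. So it is at least $-\bar n$.

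*(ii) The second term of $f$, and the rest of $p_im_i$.* Every block is visited by $b$ at least $n_b/N-2$ times after $o$. The contribution is therefore at least
$$\varepsilon r^3\Big(\frac{n_a-n_b}8+\frac{(n_b-2N)_+}2\Big)\ge\frac{\varepsilon r^3n}8-\bar n .$$

*(iii) The term $\omega$.* It is bounded by $2k$ and changes by at most $1$ per visit, so it contributes at least $-\bar n$.

*(iv) The coefficients $l_i$.* In every block, both $\langle-u_{c_i(b)+1},x_b-x_a\rangle$ and $\langle v_{(i)},x_b-x_a\rangle$ are nonnegative. If $b$ visits $i$ after $o$, the second is at least $r^{3/2}$. If only $a$ does, the first is at least $r^{3/2}$.

Let $W$ be the set of blocks visited after $o$ by $a$ or by $b$. Any $j$ consecutive visits cover at least $\min\{N,j/2\}$ blocks, so $|W|\ge\bar n/4$. Since $a$ is not the parent of $b$, and no index occurs twice in a row, $W$ contains a block other than the last one of $b$. The contribution is thus at least $r|W|/2\ge r\bar n/8$.

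*(v) The coefficients $q_i,q_i'$.* By the same signs, their contribution $Q'$ is nonnegative.

Adding these parts and using $r\ge48$,
$$Q\ \ge\ \frac{\varepsilon(\tau_a-\tau_b)^2}{4r^2N}+\frac{\varepsilon r^3n}8+\frac{r\bar n}{16}+Q'.\tag{8}$$
In particular $Q\ge1$.

We next bound $\varepsilon\|x_a-x_b\|^2$. The $y$-components of $x_a-x_b$ have squared norm $O((\tau_a-\tau_b)^2/(r^2N)+\bar n)$. The other increments along a branch are mutually orthogonal, so they contribute $O(r^3n+r^4(h_a+h_b))$. The bounds on $\omega$ give $h_a+h_b\le2n/r+\bar n$. As $\varepsilon r^4\le1$, (8) yields $\varepsilon\|x_a-x_b\|^2\lesssim Q$.

It remains to bound the gradients. If $n\ge N/8$, then $\|g_a-g_b\|^2\lesssim rN\lesssim Q$. If $n<N/8$, we claim that
$$Q'\ \ge\ r^2(h_b-1)_++\frac{r^2(h_a-h_b)_+^2}{4k}.\tag{9}$$

To prove this, assume $h_a+h_b>0$. All heavy visits after $o$ lie in a single sweep $s$, and $R_s$ is determined by $o$. The node $b$ lies either in the last eighth of sweep $s-1$, where $\beta\ge1/2$, or in the first three quarters of sweep $s$, where $\beta=0$.

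Each heavy visit of $b$ after $o$, except the latest, has $q_i'=1$ and contributes $r^2$. This gives the first term of (9).

If $h_a>h_b$, then $b$ has not used up the heavy visits of sweep $s$. So at least $h_a-h_b$ blocks of $R_s$ are visited heavily by $a$, and not yet visited by $b$ in that sweep. Each contributes $r^2q_i$. Here either $q_i\ge1/2$, or $q_i=1-\alpha\ge\min\{1,(h_a-h_b)/k\}$. In both cases $q_i\ge(h_a-h_b)/(4k)$, which proves (9).

Since $h_b\le2k$ and $r^2\le k$, (9) implies $r^2(h_a^2+h_b^2)/k\lesssim Q'+1$. Lemma 7, applied to both branches, now gives $\|g_a-g_b\|^2\lesssim rn+Q'\lesssim Q$. ∎

#### From the tree to a potential

Below, "polynomial" refers to $N/\varepsilon$.

We first reduce the dimension. The logarithm of the number of basis vectors is polynomial, and so are the $\ell_1$-norms of the coefficients of all $x_b$ and $g_b$. Replace the basis vectors by unit vectors whose pairwise inner products are bounded in absolute value by a sufficiently small inverse polynomial. By Hoeffding's inequality, normalized random sign vectors of polynomial dimension will do. Because of the slack $c/r$, Proposition 2 remains true with a smaller $c$. Property (7) is unchanged, and a visit still changes only its own block.

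Next, for a sufficiently small inverse polynomial $\varrho$, enlarge the data to all triples
$$\big(x_b+\xi,\ \ f_b+\langle g_b,\xi\rangle+\tfrac12\|\xi\|^2,\ \ g_b+\xi\big),\qquad\|\xi\|\le\varrho.\tag{10}$$
Any two of them satisfy $Q\ge c_0(\|\Delta g\|^2+\varepsilon\|\Delta x\|^2)$ for a universal $c_0\le1/4$. For different nodes this uses the slack again. For the same node, $Q=\|\Delta x\|^2/2$ and $\Delta g=\Delta x$.

Subtract the function $c_0\varepsilon\|x\|^2/2$ from these data. The result satisfies (F4) with $\Lambda=1/c_0$. Extend it and add the quadratic back. We obtain a function $f$ that agrees with (10), is $c_0\varepsilon$-strongly convex, and is $(2/c_0)$-smooth.

Let $f^*=\min f$ and $G=f(0)-f^*$. Nodes of length $T$ show that $G\ge T/(4r)=N/(4\varepsilon)\ge1$. A node $b$ consisting of $m$ full sweeps has $f_b\ge-mN/r$. Therefore
$$f_b-f^*\ \ge\ (1-4m\varepsilon/r)\,G.\tag{11}$$

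#### The sampler

Given $\kappa$ and $N$ as in the theorem, take $1/\varepsilon=\lfloor c_0^2\kappa/2\rfloor$. Let $r$ be the largest multiple of $48$ with $r^4\le1/\varepsilon$ and $r^3\le N$. Then $r/\varepsilon\ge c\Gamma$.

Use the construction on $N_0=r\lfloor N/r\rfloor\ge N/2$ of the blocks. Let each remaining block be a scalar, and add $x_i^2/2$ to $f$ for it. These blocks do not interact with the others, and the induced order on the first $N_0$ blocks is still uniform. Set
$$\pi\propto e^{-\theta f},\qquad\nu=\mathcal N(0,I/\theta),$$
where $\theta$ is a sufficiently large polynomial in $\kappa N$. The condition number is at most $\kappa$.

We may assume $m\le r/(8\varepsilon)$, since otherwise the theorem is vacuous for large $C$. With probability at least $1-2(m-1)/N$, no induced sweep begins with the block that ended the previous one. In that case the visits form a node.

Fix such a sequence of visits. Suppose that each of the $N_0$ blocks of the sampler is within $\varrho/\sqrt N$ of its value at the current node, and that the next visit, to block $i$, leads to node $b$. By (7) and (10), the conditional law of block $i$ has its mode exactly at $x_{b,i}$. This law is $\theta c_0\varepsilon$-strongly log-concave. By integration by parts, its mean squared distance from the mode is at most $d/(\theta c_0\varepsilon)$.

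Apply Markov's inequality and a union bound over the start and at most $T$ updates. For large $\theta$, the sampler follows the tree within distance $\varrho$ with probability at least $1-1/\Gamma$. For small enough $\varrho$, (11) then shows that $X\sim\nu P^m$ satisfies
$$f(X)-f^*\ge\Big(1-\frac{4m\varepsilon}r-\frac1\Gamma\Big)G\tag{12}$$
with probability at least $1-2(m-1)/N-1/\Gamma$.

Convexity and integration by parts give $\mathbb E_\pi[f-f^*]\le d/\theta$. The threshold in (12) is at least $G/4$, so this event has $\pi$-probability at most $1/\Gamma$ for large $\theta$. This proves the total variation bound.

For the relative entropy, comparing normalizing constants with Gaussian integrals gives $H(\nu)\le\theta G+O(d\log\kappa)$. The same comparison, and the Donsker–Varadhan formula with the test function $(1-1/\Gamma)\theta(f-f^*)$, give
$$H(\nu P^m)\ \ge\ (1-1/\Gamma)\,\theta\,\mathbb E[f(X)-f^*]-\frac d2\log(\kappa\Gamma).$$
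For large polynomial $\theta$, both terms involving $d$ are at most $\theta G/\Gamma$. Together with (12), this proves the bound on $H(\nu P^m)/H(\nu)$. Finally, $G\le\|\nabla f(0)\|^2/(2c_0\varepsilon)$ is polynomial, and hence so is $H(\nu)$. ∎

## 6 Summary and Open Questions

We determined, up to constants, the worst-case entropy contraction of a random-permutation Gibbs sweep on smooth, strongly log-concave targets. The rate is dimension-free. Compared with the random scan, it loses a factor of $\min\{\kappa^{1/4},N^{1/3}\}$, and this loss disappears when the conditionals are well conditioned.

Three questions remain. First, our lower bound stores the history of the scan in vector-valued blocks, and we do not know whether the exponent $5/4$ is attained with scalar blocks. Second, for $N\ll\kappa^{5/4}$ we do not know whether the worst one-sweep rate can be sustained until mixing. Third, Theorem 1 uses the global smoothness of $V$, and it would be interesting to find the tight rate under the blockwise smoothness assumed in [3].

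## Appendix A: Reduction to Regular Densities

Suppose first that $V$ is smooth, and let $H(\nu)<\infty$. By truncating, mollifying and renormalizing $d\nu/d\pi$, we obtain laws $\nu^{(k)}$ with the regularity assumed in Section 5, such that $\nu^{(k)}\to\nu$ in total variation and $H(\nu^{(k)})\to H(\nu)$. Gibbs updates preserve this regularity: the bounds on the density are preserved by averaging, and its gradient stays bounded by (5) and the estimate following it. For each $\sigma$, we have $\nu^{(k)}_n\to\nu_n$ in total variation. Lower semicontinuity of relative entropy therefore carries Theorem 1 over to $\nu$.

For a general $1$-smooth $V$, let $V_s(x)=\mathbb EV(x+sZ)$ with $Z$ standard Gaussian. This function is infinitely differentiable, has the same convexity and smoothness parameters, and satisfies $0\le V_s-V\le s^2d/2$. As $s\to0$, the ratios between the two targets, and between their conditional densities, tend to $1$ uniformly. Lower semicontinuity again gives the theorem in the limit.
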